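# Self-Debiasing of a Sparse Neural Network Posterior: Nonparametric Inference with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the posterior of one multi-output neural network carries out the bias correction of double debiased machine learning (DML) by itself. The responses are bounded, the working likelihood is Gaussian with an inflated variance, and the prior is on sparse ReLU networks with random size, random wiring and standard normal weights. Consider a smooth functional of the regression, averaged over a possibly shrinking region, and suppose that networks of polylogarithmic size approximate its gradient and the region. Then the uncorrected plug-in differs from the infeasible DML estimator by at most the squared local oracle error plus the inverse root of the local sample size, up to logarithms. For a $d$-dimensional treatment under unconfoundedness and common support, suppose that the dose-response function is $s$-smooth and the nuisance functions are within $\varepsilon$ of a network of size $K$. Without knowing $K$ or $\varepsilon$, the plug-in attains the rate $n^{-s/(2s+d)}+(K/n)^{s/(s+d)}+\varepsilon^2$ up to logarithms. This rate is minimax up to logarithms when there are at least $3\log_2n+2$ controls. With an additional output layer, whose prior depends only on the sample size and bandwidth, the plug-in posterior is asymptotically normal under a fourth-root rate condition. With undersmoothing, its credible intervals are valid, though conservative, confidence intervals.

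**Keywords**: Bernstein–von Mises theorem, dose-response function, minimax rate, neural network, plug-in estimator.

**JEL Classification**: C11, C14, C21, C45

## 1 Introduction

We ask whether a flexible learner must be debiased before it is used for causal inference. Our leading case is the continuous treatment problem of Colangelo and Lee (2020) (CL, hereafter). A treatment $T\in\mathbb R^d$ is unconfounded given controls $X$. The targets are the dose-response function $\beta_t=\mathbb E[Y(t)]$ and the partial effect $\theta_t=\partial\beta_t/\partial t_1$.

Let $\gamma(t,x)$ be the outcome regression, $f(t|x)$ the conditional density of the treatment, and $\kappa_h$ a kernel with bandwidth $h$. The DML estimator of CL averages
$$\gamma(t,X_i)+\frac{\kappa_h(T_i-t)}{f(t|X_i)}\{Y_i-\gamma(t,X_i)\}\tag{1.1}$$
with machine learning estimates in place of $\gamma$ and $f$.

Three devices protect this estimator from the learner's errors. The residual term makes those errors second order. Cross-fitting controls overfitting. Finally, the learner must be accurate near $t$ and not only on average, which CL arrange for neural networks by retraining with kernel weights at each $t$. The analyst has to supply all three.

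We show that a Bayesian neural network that predicts the treatment and the outcome jointly needs none of them. It is trained once, on an unweighted squared loss, and its draws are substituted into the identification formula. For bounded responses and the prior of Section 2, we prove three results.

First, the plug-in posterior has a second-order error (Theorem 3.1). Take a region with $N$ expected observations, and let $r$ be the oracle error of a network on that region alone. For a smooth functional averaged over the region, the plug-in error is of order
$$N^{-1/2}+r^2$$
up to logarithms, provided that networks of polylogarithmic size approximate the region and the functional's gradient. The bound that follows from posterior contraction alone has $r$ in place of $r^2$. The result covers regular parameters, such as the mean potential outcome under a binary treatment, and non-regular ones, such as $\beta_t$. The prior does not depend on the functional, the region or the data.

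Second, the plug-in is minimax optimal up to logarithms for $\beta_t$ and $\theta_t$ (Theorem 3.2). The model assumes common support, a smooth dose-response function, and nuisance functions within $\varepsilon$ of a network of size $K$. The estimator adapts to $K$ and $\varepsilon$. The lower bound, which needs logarithmically many controls, shows that no explicit debiasing improves the rate in this model by more than logarithms.

Third, a flexible output layer removes the logarithms (Theorem 4.1). Its prior depends on the sample size and the bandwidth, but not on the functional or the data. When $\sqrt N r^2\log n\to0$, the plug-in posterior is asymptotically normal and centered at the infeasible DML estimator that knows the nuisance functions. Undersmoothed credible intervals for $\beta_t$ and $\theta_t$ then have at least their nominal coverage asymptotically.

The reason for the first result is that a bias correction is itself a small network. Its inputs are the predictions of the network being corrected, so appending it costs little prior mass, however complex the nuisance functions are. A draw with a large first-order bias would gain more likelihood from the correction than it would lose in prior mass. The posterior therefore puts little weight on such draws.

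Our results concern the exact posterior. We make no claim about the cost of sampling from it, or about networks trained by gradient descent.

**Related literature:** The DML principle is developed in Chernozhukov et al. (2018). Kennedy et al. (2017), CL, and Bonvini and Kennedy (2022) construct explicit corrections for continuous treatments. The higher-order estimators of the last paper can be faster under Hölder restrictions on the nuisance functions, which our model does not impose.

Plug-in posteriors can be badly biased (Robins and Ritov, 1997; Ritov et al., 2014). Castillo and Rousseau (2015) trace the bias to a lack of invariance of the prior under a least favorable shift, and show that it can affect adaptive priors. Existing remedies put an estimated propensity score into the prior (Ray and van der Vaart, 2020; Breunig, Liu and Yu, 2025), correct the draws (Yiu et al., 2025), or use an orthogonal loss (Javurek et al., 2026). To our knowledge, no earlier result gives a second-order error for the uncorrected posterior of a data-independent neural network prior.

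The closest idea is in Błasiok et al. (2023). They show that population loss minimizers among networks are multicalibrated for most network sizes, because a corrective update can be appended to a network. We borrow that observation. They do not study sampling error, posteriors or functionals. The update is also the targeting step of van der Laan and Rubin (2006), which Shi, Blei and Veitch (2019) add to a shared network as an explicit penalty. Series plug-ins can be efficient without correction (Newey, 1994), and our output layer is a Bayesian counterpart of the series that Qiu, Luedtke and Carone (2021) build on a preliminary fit.

Our proofs use PAC-Bayesian inequalities (Catoni, 2007). See Steffen and Trabs (2022) and Castillo and Egels (2024) for global rates of network posteriors. For local rates of other global procedures see Ročková and Rousseau (2021) and Schmidt-Hieber and Zamolodtchikov (2022), and for locally trained networks see Banerjee and Sarkar (2026). Our lower bound combines the random sign mixtures of Robins et al. (2009) and Balakrishnan, Kennedy and Wasserman (2023) with limited independence.

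Section 2 defines the posterior and the estimator. Section 3 gives the second-order bound and the minimax rates. Section 4 treats inference, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup and estimation

We first describe the learner for a general regression. Let $O_i=(V_i,R_i)$, $i=1,\dots,n$, be i.i.d. in $[0,1]^q\times[0,1]^J$, and let $\mu_0(v)=\mathbb E[R|V=v]$. The number of responses $J$ is fixed. Throughout, $C_0\ge1$ is an arbitrary fixed constant and $q\le n^{C_0}$.

A *network* of size $m\ge J$ is a list of $m$ units. Each unit computes $\sigma(w_1z+w_2z'+w_0)$, where $\sigma$ is the identity or the ReLU $x\mapsto x_+$, and the parents $z,z'$ are inputs or earlier units. The last $J$ units are the outputs. The depth is the length of the longest chain of units. Every feedforward ReLU network can be written in this form, with size proportional to its number of units and nonzero weights.

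The prior $\Pi$ draws the size $m\ge J$ with probability $2^{-(m-J+1)}$. It then draws every activation and parent uniformly and every weight from $\mathcal N(0,1)$, all independently. For a network $w$, let $m(w)$ be its size and let $\mu_w(v)$ be its output clipped to $[0,1]^J$. For a fixed $\lambda\in(0,2/J)$, the posterior is
$$\hat\Pi(dw)\propto e^{-\lambda L(w)}\,\Pi(dw),\qquad L(w)=\sum_{i=1}^n|R_i-\mu_w(V_i)|^2.\tag{2.1}$$
This is Bayes' rule for a Gaussian working model with variance $1/(2\lambda)>J/4$. We write $\hat\Pi[g]=\int g\,d\hat\Pi$.

Our conditions compare functions with deterministic networks. Call a network $\Psi$, with any number of outputs, *admissible* if its weights lie in $[-1,1]$ and its depth is at most $C_0\log^2n$. Write $|\Psi|$ for its size.

Now let $(Y_i,T_i,X_i)$ be i.i.d. in $[0,1]\times[0,1]^d\times[0,1]^{d_X}$, with $d$ fixed and $d+d_X\le n^{C_0}$. Let $\gamma(t,x)=\mathbb E[Y(t)|X=x]$, so that $\beta_t=\mathbb E[\gamma(t,X)]$. Fix $s>0$, $M\ge1$ and $c\in(0,1/2]$. Let $\log^3n\le K\le n$ and $1/n\le\varepsilon\le1$.

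**Assumption 2.1.**

(a) (Unconfoundedness) $\mathbb E[Y|T,X]=\gamma(T,X)$.

(b) (Common support) $c\le f(t|x)\le1/c$ for all $t$ and $x$.

(c) (Smoothness) The derivatives of $t\mapsto\beta_t$ up to order $\lceil s\rceil-1$ are bounded by $M$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

(d) (Approximation) An admissible network $(\Psi_1,\Psi_2)$ of size at most $K$ satisfies
$$\sup_t\mathbb E\big[\{\Psi_1(t,X)-\gamma(t,X)\}^2+\{\Psi_2(t,X)-f(t|X)\}^2\big]\le\varepsilon^2.$$

Let $\mathcal P(K,\varepsilon)$ be the set of such distributions. Under (b), the norm in (d) is equivalent to the partial $L_2$ norm of CL. Here it measures only approximation error. We assume no convergence rate for any estimator.

**Estimation procedure:**

*Step 1 (Training data).* Draw fair coins $D_i\in\{0,1\}$ and uniform doses $T_i^*\in[0,1]^d$, independently of each other and of the data. Set
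$$S_i=D_iT_i+(1-D_i)T_i^*,\qquad V_i=(S_i,X_i),\qquad R_i=(D_i,D_iY_i).$$
Then $\mu_0=(\pi,\pi\gamma)$ with $\pi=f/(1+f)\ge c/2$. This is the usual conversion of density estimation into regression (Hastie, Tibshirani and Friedman, 2009, Section 14.2.4).

*Step 2 (Posterior).* Form (2.1) with $J=2$.

*Step 3 (Plug-in).* For a cube $B\subset[0,1]^d$,
$$\int_B\beta_u\,du=2\,\mathbb E[1\{S\in B\}F_*(\mu_0(V))],\qquad F_*(y)=y_2\Gamma(y_1),\tag{2.2}$$
where $\Gamma(z)=1/z-1$ for $z\ge c/2$. For $z<c/2$, extend $\Gamma$ by its Taylor polynomial of degree seven at $c/2$.

Let $h=2^{-j}$, and let $B$ be the dyadic cube of side $h$ that contains $t$. Let $\nu$ be the smallest power of two with $\nu\ge\max(s,2)$, and split $B$ into $\nu^d$ equal cubes $B'$. Let $\ell_{B'}$ be the polynomial of degree less than $\nu$ in each variable whose average is one over $B'$ and zero over the other subcubes. Define
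$$\kappa_{t,h}(u)=\sum_{B'}\ell_{B'}(t)\frac{1\{u\in B'\}}{|B'|},\qquad \beta^h_t(w)=\frac2n\sum_{i=1}^n\kappa_{t,h}(S_i)F_*(\mu_w(V_i)).\tag{2.3}$$
Let $\theta^h_t(w)=\partial\beta_t^h(w)/\partial t_1$, with the derivative taken within $B$. Let $\hat\beta_t^h$ and $\hat\theta_t^h$ be the posterior means.

*Step 4 (Bandwidth).* Let $\hat h$ be the smallest dyadic $h\in[n^{-1/d},1]$ such that
$$\sup_t|\hat\beta_t^{g}-\hat\beta_t^{2g}|\le g^s\log n\quad\text{for every dyadic }g\in[h,1/2].$$
Set $\hat\beta_t=\hat\beta_t^{\hat h}$ and $\hat\theta_t=\hat\theta_t^{\hat h}$.

**Remark 2.1.** Formula (2.3) evaluates the identification formula (2.2) at a posterior draw. Unlike (1.1), it contains no outcomes and no residuals. One posterior serves all doses and bandwidths. The procedure uses $s$ and $c$, but not $M$, $K$ or $\varepsilon$.

## 3 Asymptotic theory

We return to the general regression. A target is specified by a region $A\subset[0,1]^q$ and a function $F(v,y)$. Both, and the distribution of the data, may change with $n$. Let $N=nP(V\in A)$, and let $\nabla$ denote the gradient in $y$.

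**Assumption 3.1.**

(a) (Region) $N\ge\log^2n$. An admissible network $\varphi$, with values in $[0,1]$ and size at most $n$, satisfies $P(\varphi(V)\ne1_A(V))\le n^{-4}$.

(b) (Functional) For $y\in[-2,3]^J$, $F$ and $\nabla F$ are bounded by $C_0$, and $\nabla F$ is $C_0$-Lipschitz in $y$.

(c) (Gradient) An admissible network $a(v,y)$ of size at most $n$ satisfies $|a(v,y)-\nabla F(v,y)|\le n^{-1/2}$ on $A\times[0,1]^J$.

The parameter is $\mathbb E[F(V,\mu_0(V))|V\in A]$. Its orthogonal moment function is
$$\psi(O;y)=F(V,y)+\nabla F(V,y)'(R-y).$$
The plug-in and the infeasible DML estimator are
$$\tau(w)=\frac1N\sum_{i:V_i\in A}F(V_i,\mu_w(V_i)),\qquad\tilde\tau=\frac1N\sum_{i:V_i\in A}\psi(O_i;\mu_0(V_i)).$$
The factor $1/N$ only sets the scale, and the estimators in Section 2 do not use it. The estimator $\tilde\tau$ is unbiased, with variance $O(1/N)$. The *local oracle error* is
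$$r_A^2=\inf_{\Psi\text{ admissible}}\Big\{\mathbb E\big[|\Psi(V)-\mu_0(V)|^2\,\big|\,V\in A\big]+\frac{(|\Psi|+|\varphi|)\log^2n}{N}\Big\}.$$

**Theorem 3.1 (Self-debiasing).** *Let Assumption 3.1 hold. There is a constant $C$, depending only on $(C_0,J,\lambda)$, such that with probability at least $1-Cn^{-3}$,*
$$\hat\Pi\big[\,|\tau(w)-\tilde\tau|\,\big]\le C\Big\{\sqrt{\frac{|a|+|\varphi|}{N}}\,\log n+r_A^2\Big\}.\tag{3.1}$$

The complexity of $\mu_0$ enters (3.1) only through the squared error. The sizes $|a|$ and $|\varphi|$ describe the functional and the region, and do not involve the unknown regression. Nothing is assumed about $\mu_0$ outside $A$.

For example, let $V=X$ and let $A$ be the whole space. For a binary treatment $T$ with propensity score bounded below, take $R=(T,TY)$ and $F(y)=y_2/y_1$, extended as in Step 3. Then $\tilde\tau$ is the efficient augmented inverse probability weighted estimator of $\mathbb E[Y(1)]$, and $|a|=O(\log^2n)$. Taking instead $R=(T,Y)$ with $F=y_1y_2$ and $F=y_1^2$ gives the two functionals needed for the partially linear model. In both examples the plug-in converges at the root-$n$ rate, up to logarithms, when $r_A=O(n^{-1/4})$.

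For the continuous treatment, $\nabla F_*(\mu_0)=(-\gamma/\pi,\,1/f)$, and the orthogonal moment function is
$$\psi_*(O)=(1-D)\gamma(S,X)+\frac{D\{Y-\gamma(S,X)\}}{f(S|X)}.\tag{3.2}$$
After kernel weighting, these are the two terms of (1.1). The first is evaluated at the simulated doses and the second at the observed ones.

### 3.1 Minimax rates

Define
$$\delta_n=n^{-s/(2s+d)}+(K/n)^{s/(s+d)}+\varepsilon^2.$$
Every statement about $\theta_t$ below assumes $s>1$.

**Theorem 3.2 (Minimax rates).**

*(a) Under every $P\in\mathcal P(K,\varepsilon)$, with probability at least $1-Cn^{-2}$,*
$$\sup_{t\in[0,1]^d}|\hat\beta_t-\beta_t|\le C\delta_n\log^2n,\qquad\sup_{t\in[0,1]^d}|\hat\theta_t-\theta_t|\le C\delta_n^{1-1/s}\log^2n.$$

*(b) Let $d_X\ge3\log_2n+2$, and fix $t\in(0,1)^d$. For all large $n$, all estimators $\check\beta$ and $\check\theta$ satisfy*
$$\sup_{P\in\mathcal P(K,\varepsilon)}P\Big(|\check\beta-\beta_t|\ge\frac{\delta_n}{C\log^2n}\Big)\ge\frac14,\qquad\sup_{P\in\mathcal P(K,\varepsilon)}P\Big(|\check\theta-\theta_t|\ge\frac{\delta_n^{1-1/s}}{C\log^2n}\Big)\ge\frac14.$$

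*The constant $C$ does not depend on $n$, $K$, $\varepsilon$ or $d_X$.*

The first term of $\delta_n$ is the rate of a $d$-dimensional regression without confounding. For $d=1$ and $s=2$, the plug-in attains that rate, $n^{-2/5}$ up to logarithms, whenever $K\le n^{2/5}$ and $\varepsilon\le n^{-1/5}$. Part (b) shows that no estimator can relax either exponent.

## 4 Posterior normality and inference

The first term of (3.1) is the prior cost of appending a correction. We remove it by giving every draw a flexible output layer.

Fix a finite partition of $[0,1]^q$ into cells $E$, and a number $\bar N$. Let $\mathcal G$ be the space of $\mathbb R^J$-valued trigonometric polynomials on $\mathbb R^J$ with period 3 and degree at most $2\lceil\bar N^{1/(4J)}\rceil$ in each variable. Let $\|G\|$ be the largest supremum norm among the components of $G$ and their derivatives up to order $3J$.

Independently across cells and of the network, draw $G_E\in\mathcal G$ with Lebesgue density proportional to
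$$\exp\big(-\|G\|\sqrt{\bar N}/\log n\big)\,1\{\|G\|\le1\}.$$
If the clipped network output at $v\in E$ is $y$, the new output is $\mu_w(v)=y+G_E(y)$. In this section $w$ includes the layer, and $\hat\Pi$ is the corresponding posterior (2.1).

**Assumption 4.1.**

(a) $A$ is a union of at most $C_0$ cells, $\bar N/C_0\le N\le C_0\bar N$, and $\bar N\ge n^{1/C_0}$.

(b) $F(v,y)$ depends on $v$ only through its cell. Its derivatives in $y$ up to order $3J+1$ are bounded by $C_0$ on $[-2,3]^J$.

(c) $\sigma_A^2\equiv\mathbb E[|\nabla F(V,\mu_0(V))|^2\,|\,V\in A]/(2\lambda)\ge1/C_0$.

(d) $\sqrt N\,r_A^2\log n\to0$.

Condition (d) is the fourth-root condition of DML at the local sample size, up to a logarithm.

**Theorem 4.1 (Posterior normality).** *Let Assumptions 3.1(a)–(b) and 4.1 hold, and let $\Phi$ be the standard normal distribution function. Then*
$$\sup_z\Big|\hat\Pi\big(\sqrt N\{\tau(w)-\tilde\tau\}\le\sigma_Az\big)-\Phi(z)\Big|\overset p\longrightarrow0.$$
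*In particular, the posterior median of $\tau(w)$ equals $\tilde\tau+o_p(N^{-1/2})$.*

With one cell and $\bar N=n$, the same posterior serves every $F(y)$ that satisfies these conditions. In the binary treatment example, its median is semiparametrically efficient.

For the continuous treatment, fix a dyadic bandwidth sequence $h$ and set $\bar N=nh^d$. Take as cells the sets $B'\times[0,1]^{d_X}$, where $B'$ runs over the dyadic cubes of side $h/\nu$.

**Corollary 4.1 (Inference).** *Let Assumption 2.1 hold. Suppose that $nh^d\ge n^{1/C_0}$, $nh^{2s+d}\to0$, and*
$$\sqrt{nh^d}\,\varepsilon^2\log n+\frac{K\log^3n}{\sqrt{nh^d}}\to0.$$
*Then, for each $t$, the posterior median of $\beta_t^h(w)$ equals*
$$\beta_t+\frac2n\sum_{i=1}^n\big\{\kappa_{t,h}(S_i)\psi_*(O_i)-\mathbb E[\kappa_{t,h}(S)\psi_*(O)]\big\}+o_p\big((nh^d)^{-1/2}\big).$$
*The equal-tailed credible intervals from $\beta_t^h(w)$ and $\theta_t^h(w)$ cover $\beta_t$ and $\theta_t$ with asymptotic probability at least their nominal level. Their lengths are $O_p((nh^d)^{-1/2})$ and $O_p((nh^{d+2})^{-1/2})$.*

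**Remark 4.1.** The intervals are conservative because the working variance is inflated. Step 1 also discards about half of the outcomes. The estimator therefore has the convergence rate of the estimator of CL, but we do not claim that it has the same asymptotic variance.

## 5 Conclusion and outlook

A sparse network posterior that learns the nuisance functions jointly has the second-order error that DML obtains by construction. This holds in shrinking neighborhoods of a dose, and it makes the plug-in minimax up to logarithms over $\mathcal P(K,\varepsilon)$. The proof uses the network prior only through the cost of appending units and the tail of the size distribution. It would be useful to know which practical training algorithms have an analogous property. It also remains open whether Theorem 4.1 holds for a prior that does not depend on the sample size or the bandwidth.

## Appendix: Proofs of Results

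We take $n$ large. The constants $C$ and $c_1$ may change from line to line. "With high probability" means with probability at least $1-Cn^{-3}$. Write
$$I=\{i:V_i\in A\},\qquad\Delta_w=\mu_w-\mu_0,\qquad\|g\|_A^2=\mathbb E[|g(V)|^2\,|\,V\in A].$$
By Chernoff's bound and Assumption 3.1(a), with high probability
$$N/2\le|I|\le2N\quad\text{and}\quad\varphi(V_i)=1_A(V_i)\text{ for all }i.\tag{A.1}$$

Let $\hat\Pi_-$ be the posterior based only on the observations outside $I$, and let $\mathsf{KL}=\mathrm{KL}(\hat\Pi\|\hat\Pi_-)$. The Donsker–Varadhan inequality gives
$$\hat\Pi[W]\le\mathsf{KL}+\log\hat\Pi_-[e^W].\tag{A.2}$$
Let $\mathcal F$ be generated by $I$ and the observations outside $I$. Given $\mathcal F$, the measure $\hat\Pi_-$ is fixed, and the observations in $I$ are i.i.d. from $P(\cdot|V\in A)$. Fubini's theorem, Markov's inequality and (A.2) therefore give:
$$\text{if }\mathbb E[e^{W(w)}|\mathcal F]\le2\text{ for all }w,\text{ then }\hat\Pi[W]\le\mathsf{KL}+3\log n\text{ with high probability.}\tag{A.3}$$

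**Lemma 1 (Appending).** *Let $\Psi(v,y)$ be a network from $[0,1]^{q+J}$ to $[0,1]^J$, with weights in $[-1,1]$, size $j\le Cn$ and depth at most $C\log^2n$. For the prior of Section 2, there are a Markov kernel $Q$ and a cost $k(w)=Cj\{\log^2n+\log m(w)\}$ such that*

*(i) $\sup_v|\mu_{w'}(v)-\Psi(v,\mu_w(v))|\le1/n$ for $Q(w,\cdot)$-almost every $w'$;*

*(ii) $\int e^{-k(w)}Q(w,\cdot)\,\Pi(dw)\le\Pi(\cdot)$ as measures.*

*Moreover, $\hat\Pi[k]+\hat\Pi_-[k]\le Cj\log^2n$, with or without the output layer.*

**Proof of Lemma 1:** For each unclipped output $z$ of $w$, append two units that compute its clipped value $(1-(1-z)_+)_+$. Give each of them the input $v_1$ as second parent, with weight zero. Then append $\Psi$. The kernel $Q$ draws each appended weight from $\mathcal N(0,1)$ conditioned to lie within $\eta$ of its intended value.

For small $\eta$, the clipping units have error at most $C\eta$, however large $z$ is. Indeed, if $z\ge2$ the inner unit is exactly zero, if $z\le-2$ the outer unit is exactly zero, and otherwise all values are bounded.

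At depth $l$ of $\Psi$, the intended values are at most $3^l$ in absolute value. The errors therefore satisfy $e_l\le4e_{l-1}+3^l\eta$, so $e_l\le C4^l\eta$. Taking $\eta=\exp(-C\log^2n)$ proves (i).

Let $j'=j+2J$. The prior probability of size $m+j'$ is $2^{-j'}$ times that of size $m$, and the first $m$ units have the same law under both sizes. Independently of those units, the remaining ones have the prescribed activations, parents and weight intervals with probability at least
$$\{\tfrac12(q+m+j')^{-2}(c_1\eta)^3\}^{j'}.$$
Their law given this event is the one used by $Q$. Different $m$ give disjoint sets of networks, so summing over $m$ proves (ii).

Finally, $0\le L\le Cn$, so both posteriors have density at most $e^{Cn}$ with respect to the prior. The prior on $m$ is geometric, so the posterior means of $m(w)$ are at most $Cn$. Jensen's inequality gives the last claim. $\square$

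The next two lemmas cover both priors. Put $\bar r^2=r_A^2$ without the output layer. With the layer, assume Assumption 4.1(a) and put $\bar r^2=r_A^2+N^{-3/4}\log n$. Note that $N\bar r^2\ge\log^2n$ and $\dim\mathcal G\le CN^{1/4}$.

**Lemma 2 (Localization).** *Under Assumption 3.1(a), with high probability,*
$$N\,\hat\Pi[\|\Delta_w\|_A^2]+\mathsf{KL}\le CN\bar r^2.$$

**Proof of Lemma 2:** Let $L_-$ be the part of $L$ from observations outside $I$. For a function $g$, let
$$L_A(g)=\sum_{i\in I}\{|R_i-g(V_i)|^2-|R_i-\mu_0(V_i)|^2\},$$
and write $L_A(w)=L_A(\mu_w)$. Since $d\hat\Pi/d\hat\Pi_-\propto e^{-\lambda L_A}$,
$$\lambda\hat\Pi[L_A]+\mathsf{KL}=-\log\hat\Pi_-[e^{-\lambda L_A}].\tag{A.4}$$

We first bound the right side. Choose $\Psi^*$ that attains $r_A^2$ within a factor of two. Comparison with a constant network shows that $|\Psi^*|\le Cn$. Clip $\Psi^*$ to $[0,1]^J$, which does not increase its error. Apply Lemma 1 to
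$$\Psi(v,y)=(y-\varphi(v))_++(\Psi^*(v)+\varphi(v)-1)_+,$$
taken coordinatewise. This network has values in $[0,1]^J$. It equals $y$ where $\varphi=0$ and $\Psi^*(v)$ where $\varphi=1$.

If the output layer is present, let $Q$ also redraw $G_E$ for each $E\subset A$ from its prior conditioned on $\|G_E\|\le1/n$. This event has prior probability at least $c_1n^{-\dim\mathcal G}$. Hence (ii) still holds after adding $CN^{1/4}\log n$ to $k$. The other maps $y\mapsto y+G_E(y)$ are unchanged and uniformly Lipschitz.

In both cases, on (A.1),
$$L_-(w')\le L_-(w)+C,\qquad L_A(w')\le L_A(\Psi^*)+C.$$
Integrating $e^{-\lambda(L_-+L_A)}$ against both sides of (ii) gives
$$\Pi[e^{-\lambda(L_-+L_A)}]\ge e^{-\lambda L_A(\Psi^*)-C}\,\Pi[e^{-k-\lambda L_-}].$$
Divide by $\Pi[e^{-\lambda L_-}]$ and use Jensen's inequality. The right side of (A.4) is then at most $\lambda L_A(\Psi^*)+\hat\Pi_-[k]+C$.

The summands of $L_A(\Psi^*)$ are bounded, with mean and variance at most $C\|\Psi^*-\mu_0\|_A^2$. Bernstein's inequality gives $L_A(\Psi^*)\le CN\bar r^2$ with high probability. Therefore
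$$\lambda\hat\Pi[L_A]+\mathsf{KL}\le CN\bar r^2.\tag{A.5}$$

Next fix $\lambda'\in(\lambda,2/J)$. A summand of $L_A(w)$ is $\zeta=|\Delta_w|^2-2\Delta_w'(R-\mu_0)$. Given $V$, the variable $\Delta_w'R$ lies in an interval of length at most $\sqrt J|\Delta_w|$. Hoeffding's lemma and the boundedness of $\Delta_w$ give
$$\mathbb E[e^{-\lambda'\zeta}|V]\le\exp\{-\lambda'(1-\lambda'J/2)|\Delta_w(V)|^2\}\le1-c_1|\Delta_w(V)|^2.$$
So (A.3) applies to $W=c_1|I|\,\|\Delta_w\|_A^2-\lambda'L_A(w)$. Adding $\lambda'/\lambda$ times (A.5) to the resulting inequality gives
$$c_1|I|\,\hat\Pi[\|\Delta_w\|_A^2]+(\lambda'/\lambda-1)\mathsf{KL}\le CN\bar r^2.\qquad\square$$

**Lemma 3 (Equicontinuity without cross-fitting).** *Let Assumption 3.1(a) hold, and let $H(O;y)$ be $C$-Lipschitz in $y\in[-1,2]^J$. Put $H_w(O)=H(O;\mu_w(V))-H(O;\mu_0(V))$. With high probability,*
$$\hat\Pi\Big[\Big|\sum_{i\in I}\{H_w(O_i)-\mathbb E[H_w|V\in A]\}\Big|\Big]\le CN\bar r^2.$$

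**Proof of Lemma 3:** Call the sum $\Sigma_w$. Given $\mathcal F$, its terms are independent, centered and bounded, with variance at most $C\|\Delta_w\|_A^2$. Hence $\mathbb E[e^{\pm\Sigma_w}|\mathcal F]\le\exp(C|I|\,\|\Delta_w\|_A^2)$. Apply (A.3) to $W=|\Sigma_w|-C|I|\,\|\Delta_w\|_A^2$, and then use Lemma 2. $\square$

**Proof of Theorem 3.1:** The correction that the plug-in omits is
$$U(w)=\sum_{i\in I}\nabla F(V_i,\mu_w(V_i))'\{R_i-\mu_w(V_i)\}.$$
Take $H=\psi$ in Lemma 3, so that $\sum_{i\in I}H_w(O_i)=N\tau(w)+U(w)-N\tilde\tau$. By Taylor's theorem,
$$|\mathbb E[H_w|V]|=|F(V,\mu_w)+\nabla F(V,\mu_w)'(\mu_0-\mu_w)-F(V,\mu_0)|\le C|\Delta_w(V)|^2.$$
Lemmas 2 and 3 now show, for either prior, that with high probability
$$\hat\Pi\big[\,|\tau(w)-\tilde\tau+U(w)/N|\,\big]\le C\bar r^2.\tag{A.6}$$

It remains to bound $U$ for the prior of Section 2. Let $\tilde a(v,y)$ be $a(v,y)$ with each coordinate clipped to $[-(C_0+1)\varphi(v),(C_0+1)\varphi(v)]$. On (A.1), $\tilde a(V_i,\cdot)$ equals $a(V_i,\cdot)$ for $i\in I$ and zero otherwise.

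For $e\in[-1,1]$, apply Lemma 1 to the network that clips $y+e\,\tilde a(v,y)$ to $[0,1]^J$. Its size is at most $C(|a|+|\varphi|)$, and its cost $k(w)$ does not depend on $e$. Clipping cannot increase the distance to $R_i$. Expanding the square and using Assumption 3.1(c) therefore gives
$$L(w')\le L(w)-2eU(w)+C(|e|Nn^{-1/2}+e^2N+1)\le L(w)-2eU(w)+C(e^2N+1).$$
Integrate $e^{-\lambda L}$ against both sides of (ii) and divide by $\Pi[e^{-\lambda L}]$. This yields
$$\hat\Pi[\exp\{2\lambda eU-k\}]\le\exp\{C(e^2N+1)\}.$$
Add the inequalities for $e$ and $-e$, and apply Jensen's inequality. For $0<e\le1$,
$$2\lambda e\,\hat\Pi[|U|]\le C(\bar k+e^2N),\qquad\bar k=(|a|+|\varphi|)\log^2n.$$
If $\bar k\le N$, the choice $e=(\bar k/N)^{1/2}$ gives $\hat\Pi[|U|]\le C(\bar kN)^{1/2}$. If $\bar k>N$, the same bound follows from $|U|\le CN$. Combining it with (A.6) proves (3.1). $\square$

**Networks for the continuous treatment:** Minima, maxima and clipping take $O(1)$ units. Multiplication by a constant of size at most $n^C$ takes $O(\log n)$ units, by repeated doubling. By Proposition 3 of Yarotsky (2017), the product of two numbers in a fixed bounded interval can be computed within $n^{-2}$ by $O(\log n)$ units. The weights in that construction are bounded, so they can be brought into $[-1,1]$ at a constant factor in size.

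On a fixed compact subset of $(0,\infty)$, the reciprocal can be computed within $1/n$ by $O(\log^2n)$ units. To see this, rescale so that $z\le1$, and evaluate $O(\log n)$ terms of $\sum_l(1-z)^l$ by Horner's rule.

Let $B$ be a dyadic cube with $n|B|$ at least a fixed positive power of $n$, and let $A=B\times[0,1]^{d_X}$. The density of $S$ given $X$ is $(1+f)/2$, so $N\asymp n|B|$. We check Assumption 3.1 for $F_*$, with $C_0$ enlarged.

For (a), let $z$ be the dose rescaled so that $B$ becomes the unit cube. Let $\varphi$ be $n^5\min_l\min(z_l,1-z_l)$ clipped to $[0,1]$. Then $|\varphi|\le C\log n$ and $P(\varphi(V)\ne1_A(V))\le Cn^{-5}$.

Part (b) holds by the construction of $\Gamma$.

For (c), each of $\Gamma(z)$ and $\Gamma'(z)$ is a polynomial in $1/\max(z,c/2)$ plus a polynomial in $\min(z,c/2)$. Thus $|a|\le C\log^2n$.

Finally, clip the outputs in Assumption 2.1(d) to $[0,1]\times[c,1/c]$. Compose them with a network that approximates the Lipschitz map $(\gamma,f)\mapsto(\pi,\pi\gamma)$. This gives
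$$r_A^2\le C\{\varepsilon^2+K\log^2n/(n|B|)\}.\tag{A.7}$$

**Proof of Theorem 3.2(a):** The weights in (2.3) satisfy $|\ell_{B'}(t)|\le C$ and $|\partial_{t_1}\ell_{B'}(t)|\le C/h$. The kernel reproduces polynomials of degree less than $\nu$ in each variable. A Taylor expansion therefore gives
$$\Big|\int\kappa_{t,h}(u)\beta_u\,du-\beta_t\Big|\le Ch^s,\qquad\Big|\int\partial_{t_1}\kappa_{t,h}(u)\beta_u\,du-\theta_t\Big|\le Ch^{s-1}.\tag{A.8}$$

Consider all dyadic $h\le1$ with $h^s\ge\delta_n$. They involve at most $Cn$ subcubes. On each subcube apply Theorem 3.1, (A.7), and Bernstein's inequality for $\tilde\tau$. By (2.2) and (A.8), with probability at least $1-Cn^{-2}$, for all such $h$ and all $t$,
$$|\hat\beta^h_t-\beta_t|+h|\hat\theta_t^h-\theta_t|\le C\Big\{h^s+\frac{\log^2n}{\sqrt{nh^d}}+\frac{K\log^2n}{nh^d}+\varepsilon^2\Big\}\le C(h^s+\delta_n\log^2n).\tag{A.9}$$
The term with $\theta_t$ is omitted when $s\le1$.

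Let $h_*$ be the smallest dyadic $h\le1$ with $h^s\ge C_1\delta_n\log n$. For a large enough constant $C_1$, (A.9) shows that every $g\ge h_*$ passes the test in Step 4. Thus $\hat h\le h_*$.

For $\hat h\le g<h_*$, the difference $\hat\beta^g-\hat\beta^{2g}$ is bounded by $g^s\log n$. It is a polynomial of bounded degree on each dyadic cube of side $g$, so its derivative is bounded by $Cg^{s-1}\log n$. Summing over $g$ and using (A.9) at $h_*$ bounds the two errors by $Ch_*^s\log n$ and $Ch_*^{s-1}\log n$. Since $h_*^s\le C\delta_n\log n$, the claim follows.

If no such $h_*$ exists, then $\delta_n\ge1/(C_1\log n)$. The estimates at $h=1$ are bounded, so the same summation bounds both errors by $C\log n$, which suffices. $\square$

**Proof of Theorem 3.2(b):** Choose $c_2$ so that
$$b(z)\propto(1+z_1-c_2z_1^2)\prod_{l=1}^d(1-z_l^2)_+^{\lceil s\rceil+1}$$
integrates to zero, and scale $b$ so that $|b|\le1$. Both $b(0)$ and $\partial_1b(0)$ are nonzero. Put $b_h(u)=b((u-t)/h)$. The constants below are chosen small enough that the window $t+[-h,h]^d$ lies in $[0,1]^d$. For $h\ge1/(Cn)$, a network with $O(\log n)$ units approximates $b_h$ within $Cn^{-2}$.

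Let $p=\lceil3\log_2n\rceil$. Let the first $p+1$ controls be independent fair bits, written $(X^\circ,X_{p+1})$, and set the other controls to zero. Let $Y$ be Bernoulli with mean $\gamma(T,X)$. Let $\mathcal X_0$ be the set on which a given number of leading bits of $X^\circ$ vanish, and let $\varpi=P(X\in\mathcal X_0)$.

For a sign function $\xi$ on $\{0,1\}^p$ and $0<\alpha\le1/2$, define $P_\xi$ by
$$f(u|x)=1+\rho(u,x),\qquad\gamma(u,x)=\tfrac12+\rho(u,x),\qquad\rho(u,x)=\alpha1_{\mathcal X_0}(x)(-1)^{x_{p+1}}\xi(x^\circ)b_h(u).$$
Define $\bar P$ by $f=1$ and $\gamma=\frac12+\alpha^21_{\mathcal X_0}b_h^2$.

Under $P_\xi$, $\beta_u\equiv1/2$. Under $\bar P$, $\beta_u=\frac12+\varpi\alpha^2b_h(u)^2$. We always take $\varpi\alpha^2\in[c_3h^s/2,c_3h^s]$ for a small constant $c_3$. Then Assumption 2.1(a)–(c) holds. The values of $\beta_t$ under the two hypotheses differ by at least $c_1h^s$, and those of $\theta_t$ by at least $c_1h^{s-1}$.

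By Le Cam's two-point argument, it suffices to find two hypotheses with this separation whose sample laws are within $1/2$ in total variation. Each hypothesis may be a mixture over $\mathcal P(K,\varepsilon)$. We treat the three terms of $\delta_n$ separately. For the first two we use the following fact: averaging the conditional density of $(T,Y)$ given $X=x$ over a fair sign $\xi(x^\circ)$ gives exactly its density under $\bar P$.

*The term $\varepsilon^2$.* Take $\varpi=1$, let $\alpha$ be a small multiple of $\varepsilon$, and let the signs be independent and fair. Constant networks verify Assumption 2.1(d). When the $X_i^\circ$ are distinct, the mixture of the $P_\xi^n$ and $\bar P^n$ have the same conditional law given the controls. A tie has probability at most $n^22^{-p}\le1/n$. Here $h^s\asymp\varepsilon^2$.

*The term in $K$.* Take $\alpha=1/2$ and $k=\lfloor c_4K/\log^2n\rfloor$. Identify $\{0,1\}^p$ with the field of $2^p$ elements. Let $\xi(x^\circ)$ be the sign given by one bit of a uniformly random polynomial of degree less than $k$, evaluated at $x^\circ$. By polynomial interpolation, the signs at any $k$ distinct points are independent and fair (Joffe, 1974).

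The polynomial can be evaluated with $O(k)$ field operations in depth $O(\log k)$. Each field operation takes $O(p^2)$ Boolean gates in depth $O(\log p)$. On bits, $x\wedge y=(x+y-1)_+$ and $x\oplus y=(x-y)_++(y-x)_+$. So $\xi$ is computed by a network of size $O(k\log^2n)$ and depth $O(\log n\log\log n)$. For small $c_4$, both $P_\xi$ and $\bar P$ satisfy Assumption 2.1(d), since $\varepsilon\ge1/n$.

Call observation $i$ active if $X_i\in\mathcal X_0$ and $T_i$ lies in the window. Since $\int b_h=0$, the joint law of the controls and the active set is the same under every $P_\xi$ and under $\bar P$. So is the conditional law of the inactive observations. If there are no ties and at most $k$ observations are active, their signs are independent and fair. The conditional laws of the whole sample under the mixture and under $\bar P^n$ then coincide.

The expected number of active observations is $n\varpi(2h)^d$. It is at most $k/10$ when $h$ is a small multiple of $(k/n)^{1/(s+d)}$. By Markov's inequality, the total variation distance is at most $1/10+1/n$. Here $h^s\ge c_1(K/n)^{s/(s+d)}/\log^2n$.

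*The regression term.* Take $\varpi=1$, and compare $\bar P$ with the law that has $f=1$ and $\gamma=1/2$. Both lie in $\mathcal P(K,\varepsilon)$. The Kullback–Leibler divergence between the samples is at most $Cnh^{2s+d}$. Let $h$ be a small multiple of $n^{-1/(2s+d)}$ and use Pinsker's inequality.

The largest of the three separations gives both claims. $\square$

**Proof of Theorem 4.1:** Assumption 4.1 implies $\sqrt N\bar r^2\log n\to0$. By (A.6), it suffices to show that the posterior law of $Z/\sigma_A$, where $Z=U(w)/\sqrt N$, approaches $\mathcal N(0,1)$ in probability. We do so by integrating by parts in the layers $G_E$, $E\subset A$.

First we show that these layers are small. Put $s_0=\sqrt{\bar N}/\log n$. Under $\hat\Pi_-$, each such $G_E$ has its prior law. So $\|G_E\|$ is a Gamma variable with shape $\dim\mathcal G$ and rate $s_0$, conditioned to be at most one. Hence $\hat\Pi_-[e^{s_0\|G_E\|/2}]\le2^{\dim\mathcal G}$. By (A.2) and Lemma 2, with high probability,
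$$\hat\Pi[\|G_E\|]\le CN\bar r^2/s_0\to0.$$
Thus the cutoff $\chi=\prod_{E\subset A}(1-\|G_E\|)$ satisfies $\hat\Pi[\chi]\to1$ in probability.

Next we construct the direction of differentiation. Let $\mathcal V$ be the tensor de la Vallée Poussin operator of order $\lceil\bar N^{1/(4J)}\rceil$ and period 3. It maps into $\mathcal G$, reproduces trigonometric polynomials up to that order, and is convolution with a kernel of bounded $L_1$ norm. Together with Jackson's theorem, this gives
$$\|\mathcal Vg\|\le C\|g\|,\qquad\sup|\mathcal Vg-g|\le CN^{-3/4}\|g\|.$$

Let $\omega$ be a smooth function that equals one on $[0,1]^J$ and is supported in $(-1,2)^J$. Write $F_E$ for $F(v,\cdot)$ with $v\in E$. Define
$$u_E=\mathcal V\big[\,y\mapsto\omega(y)\nabla F_E(y+G_E(y))\,\big]\in\mathcal G,$$
where the function in brackets is extended periodically. By the chain rule, $\|u_E\|\le C$.

The derivative of $u_E$ with respect to $G_E$ is a linear map on $\mathcal G$ whose operator norm, for the supremum norm, is at most $C$. Its trace is therefore at most $C\dim\mathcal G$ in absolute value. So the vector field $u=(u_E)_{E\subset A}$ satisfies $|\operatorname{div}u|\le CN^{1/4}$.

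Let $\partial$ denote differentiation along $u$. For $i\in I$,
$$\partial\mu_w(V_i)=\nabla F(V_i,\mu_w(V_i))+O(N^{-3/4}),$$
and the derivative is zero for $i\notin I$. On (A.1), uniformly in $w$,
$$\partial L=-2U+O(N^{1/4}),\qquad\partial U=\sum_{i\in I}H(O_i;\mu_w(V_i))+O(N^{1/4}),$$
where $H(O;y)=\nabla F'\,\nabla^2F\,(R-y)-|\nabla F|^2$, with the derivatives evaluated at $(V,y)$.

The function $H$ is bounded and Lipschitz in $y$, and $\mathbb E[H(O;\mu_0(V))|V\in A]=-2\lambda\sigma_A^2$. Also $|\mathbb E[H_w|V\in A]|\le C\|\Delta_w\|_A$. Lemmas 2 and 3 and Chebyshev's inequality therefore give
$$\hat\Pi\big[\,|\partial U/N+2\lambda\sigma_A^2|\,\big]=o_p(1).\tag{A.10}$$

Now let $g$ be continuously differentiable, with $g$ and $g'$ bounded. Given the other parameters, the posterior density of $(G_E)_{E\subset A}$ is proportional to $\exp(-\lambda L-s_0\sum_E\|G_E\|)$ on a product of unit balls. This density and $\chi$ are Lipschitz there, and $\chi$ vanishes on the boundary. The divergence theorem gives
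$$\hat\Pi\Big[\chi g'(Z)\,\partial Z+g(Z)\Big\{\partial\chi+\chi\Big(\operatorname{div}u-s_0\sum_{E\subset A}\partial\|G_E\|-\lambda\,\partial L\Big)\Big\}\Big]=0.$$
Almost everywhere, $|\partial\chi|\le C$ and $|\partial\|G_E\||\le\|u_E\|\le C$. Divide by $\sqrt N$, and use $s_0/\sqrt N\to0$ and (A.10). Uniformly in $g$,
$$\big|\hat\Pi[\chi\{Zg(Z)-\sigma_A^2g'(Z)\}]\big|\le(\sup|g|+\sup|g'|)\,o_p(1).\tag{A.11}$$

Stein's method bounds the Wasserstein distance between the law of a variable $Z_0$ and $\mathcal N(0,1)$ by the supremum of $|\mathbb E[Z_0g(Z_0)-g'(Z_0)]|$ over continuously differentiable $g$ with $|g|\le2$ and $|g'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Since $\sigma_A$ is bounded above and below, (A.11) shows that this distance is $o_p(1)$ for $Z/\sigma_A$ under the measure $\chi\hat\Pi/\hat\Pi[\chi]$. That measure approaches $\hat\Pi$ in total variation. The normal distribution function is continuous and symmetric, so (A.6) completes the proof. $\square$

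**Proof of Corollary 4.1:** Let $B$ be the dyadic cube of side $h$ that contains $t$, and let $A=B\times[0,1]^{d_X}$. On the cell of $B'\subset B$, take $F(v,y)=\ell_{B'}(t)F_*(y)$ for the dose-response function, and $F(v,y)=h\,\partial_{t_1}\ell_{B'}(t)F_*(y)$ for the partial effect. Then $\beta_t^h(w)$, respectively $h\theta^h_t(w)$, equals $2N\tau(w)/(n|B'|)$. The factor $2N/(n|B'|)$ is bounded above and below.

In both cases the weights are bounded. Their sum of squares is bounded away from zero, because the kernel reproduces constant and linear functions. Since $|\nabla F_*(\mu_0)|\ge1/f\ge c$, Assumption 4.1(c) holds after enlarging $C_0$. Part (b) holds because $\Gamma$ has $3J+1=7$ bounded derivatives on $[-2,3]$. Part (a) is immediate, and (A.7) gives (d).

Theorem 4.1 therefore applies. By (A.8), the bias of $2N\tilde\tau/(n|B'|)$ for $\beta_t$, respectively $h\theta_t$, is $O(h^s)=o(N^{-1/2})$. This proves the representation of the median and the statements on length.

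For coverage, $Y\in[0,1]$ and $\pi^2(1-\pi)\le1/4$ give
$$\mathbb E[\psi_*^2|V]\le(1-\pi)\gamma^2+\frac1{4f^2}\le\frac14\Big(\frac{\gamma^2}{\pi^2}+\frac1{f^2}\Big)=\frac14|\nabla F_*(\mu_0(V))|^2.$$
As $\lambda<1$, it follows that $\operatorname{var}(\sqrt N\tilde\tau)\le\sigma_A^2$. The variable $\sqrt N(\tilde\tau-\mathbb E\tilde\tau)/\sigma_A$ is a sum of independent centered terms bounded by $C/\sqrt N$. By the Lindeberg theorem, each of its subsequential limits is a centered, possibly degenerate, normal law with variance at most one. By Theorem 4.1, the credible interval has asymptotically the standard normal quantiles on this scale. Its asymptotic coverage is therefore at least the nominal level. $\square$
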